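# CP-logic and Order-Independent Causal Processes: One Missing Theory

Claude

*Autonomous unpublished manuscript*

## Abstract

A negation-free theory of CP-logic determines a single distribution over final states, whatever the order in which its events happen. This paper asks which probabilistic causal processes have that property. We consider finite ground theories with unrestricted negation and without the temporal precedence assumption, whose laws record their own firing. We call such a theory *order-independent* if, for each set of exogenous causes, the distribution of its whole final state depends neither on the order of events nor on when the causes arrive. These theories are closed under composition, including feedback.

We show that CP-logic does not capture them. A fixed order-independent theory $\mathbf T$, with three exogenous atoms, cannot be imitated with error below $1/6$ by any CP-theory that stays valid in positive contexts. We then prove that this one theory is all that is missing. Using auxiliary atoms, negation-free laws and copies of $\mathbf T$ simulate every order-independent theory to any accuracy, simultaneously in all order-independent contexts. We give no useful bound on the size of the simulation. The approximation is unavoidable: no finite set of added theories with rational probabilities yields exact simulation.

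## 1 Introduction

Vennekens, Denecker and Bruynooghe (2009) introduced CP-logic as a language of probabilistic causal laws. A theory describes many probability trees in the sense of Shafer (1996), one for each way of ordering its events. Their central theorem is that, in the absence of negation, all these trees give the same distribution over final states. They offer this as an explanation of why causal knowledge is useful: it predicts the outcome of a process without describing its timing.

Their proof draws the outcome of every event in advance and then evaluates a logic program. This also identifies CP-logic with the distribution semantics of probabilistic logic programming (Sato 1995; Poole 1997). It leaves open whether drawing outcomes in advance is the *only* way for order to be irrelevant. For deterministic laws it is: if order is irrelevant, the final state is a monotone function of the causes, and a definite program computes that function. For probabilistic laws, consider the following story.

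> *Three clients share two servers. The first client to make a request is connected to a server chosen by a fair coin. Whenever a client is connected to one server, every other client that has made a request is connected to the other server.*

If two clients make a request, they end up on opposite servers, and both arrangements are equally likely. If all three do, everyone ends up connected to both servers. In neither case does the distribution reveal who came first. Yet no lottery held in advance reproduces this process. Each client would need a server to be given if it came alone, and the three servers would have to be pairwise different.

So there are processes for which timing is irrelevant and which lie outside CP-logic. One might expect ever more complicated examples, each needing a new language construct. Our main result is that, up to an arbitrarily small error, there are no others: **negation-free CP-logic together with the story above generates all order-independent theories.** The precise class is given in Definitions 1 and 2, and the result is Theorem 3. It gives a language in which the uniqueness theorem holds by construction, and which is approximately complete for that property.

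Section 2 fixes notation. Section 3 defines order-independence and shows that it survives composition. Section 4 proves that CP-logic is incomplete, and Section 5 completes it. Section 6 discusses the limits of the result and Section 7 treats related work. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Some concepts from CP-logic

All theories are finite and ground. A *CP-law* has the form
$$(A_1:\alpha_1)\lor\dots\lor(A_n:\alpha_n)\leftarrow\phi .$$
When it fires, it makes $A_i$ true with probability $\alpha_i$. A theory is *positive* if its bodies contain no negation. We call exogenous atoms *inputs*. For a set $X$ of inputs, $C\cup X$ is $C$ with an unconditional law added for each atom of $X$. The inputs can therefore arrive at any moment.

A *weak execution model* is a probability tree that starts from the empty interpretation. At each inner node, some law fires whose body is true and which has not yet fired on that branch. At a leaf there is no such law.

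An *execution model* also obeys temporal precedence: the body of the law fired at a node $s$ must be true in a three-valued interpretation $\nu_s$, the *potential*. A theory is *valid* if it has an execution model. A *selection* $\sigma$ fixes the outcome of every law and turns $C$ into a logic program $C^\sigma$.

We use three facts from Vennekens et al. (2009, Sections 3.2 and 8.2 and Appendix A).

- **(F1)** All weak execution models of a positive theory give the same final distribution.
- **(F2)** If $C$ is valid, every $C^\sigma$ has a two-valued well-founded model. For a random selection, this model has the final distribution of the execution models of $C$.
- **(F3)** The true atoms of $\nu_s$ are those true at $s$. If a law has not fired before $s$ and its body is not false in $\nu_s$, then none of its head atoms is false in $\nu_s$. Along a branch of an execution model, the potentials increase in the precision order $\le_p$.

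### 2.2 Consistent families and tables

Let $E$ be a finite set of *requests*, each with a nonempty finite set of *answers*. Let $\Delta$ be a nonempty collection of subsets of $E$, closed under subsets. Its members are called *faces*.

A *consistent family* $\nu$ gives, for each face $X$, a distribution $\nu_X$ on assignments of answers to the requests in $X$, such that $\nu_X|_T=\nu_T$ for $T\subseteq X$. Here the bar denotes marginalization. The consistent families form a polytope with rational vertices.

Suppose all probabilities of $\nu$ are multiples of $1/d$. A *table* for $X$ is an array with $d$ rows and one column for each request in $X$, in which each assignment $a$ occurs as a row exactly $d\nu_X(a)$ times. Let $\Omega_X$ be the set of these tables and $u_X$ the uniform distribution on it. We will use three immediate facts.

- Row permutations act transitively on $\Omega_X$.
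- The $u_X$ form a consistent family whose answers are columns. We call it the *table family* of $\nu$.
- A uniformly random row of any fixed table in $\Omega_X$ has distribution $\nu_X$.

## 3 Order-independent theories

### 3.1 Definition

In a weak execution model, the future can depend on which laws have already fired, even if they left no trace. We want the state to be just the set of true atoms.

**Definition 1 (recording).** A law is *recording* if its head probabilities sum to 1 and its body is false whenever one of its head atoms is true. A theory is recording if all its laws are.

A recording law disables itself. The body is otherwise arbitrary, so the probabilities of the next event may depend in any way on the current state.

We always read positive laws in recording form. A definite clause $h\leftarrow\phi$ stands for $h\leftarrow\phi\land\neg h$. A probabilistic law first chooses one of a set of fresh atoms, one for each outcome including the empty one. It is guarded by the negations of these atoms, and definite clauses pass from them to its effects. The guards only suppress firings without effect, so we still call such theories positive.

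**Definition 2 (order-independence).** A theory $C$ is *order-independent* if it is recording and, for every set $X$ of inputs, all weak execution models of $C\cup X$ give the same distribution over final states.

By (F1), positive theories are order-independent.

**Example 1 (the triangle).** The theory $\mathbf T$ has inputs $Req(i)$ for $i\in\{0,1,2\}$. For $b\in\{0,1\}$ and $j\ne i$, its laws are
$$
\begin{aligned}
(Ans(i,0):0.5)\lor(Ans(i,1):0.5)&\leftarrow Req(i)\land\neg\exists k,c\ Ans(k,c).\\
Ans(i,b)&\leftarrow Req(i)\land Ans(j,1-b).
\end{aligned}
$$
One request gets a fair bit. Two requests get opposite fair bits. Three requests make all six answer atoms true. Hence $\mathbf T$ is order-independent.

### 3.2 Composition

Theories are *composable* if no atom is endogenous in two of them. An input of one may be endogenous in another, and cycles are allowed.

To compare two theories as parts of a larger one, we must let their inputs arrive in stages. Given a chain $X_1\subset\dots\subset X_k$ of sets of inputs, supply $X_1$ and run the theory to the end, then supply the rest of $X_2$, and so on. Let $s_1,\dots,s_k$ be the states reached. For an order-independent theory their joint distribution is well defined (Appendix A.1).

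**Definition 3 (distance).** Let $C$ and $C'$ be order-independent with the same inputs, and let the atoms of $O$ be endogenous in both. Then $\delta_O(C,C')$ is the maximum, over all chains, of the total variation distance between their distributions of $(s_1\cap O,\dots,s_k\cap O)$.

**Theorem 1 (composition).**

(a) A union of composable order-independent theories is order-independent.

(b) Let $C,C',O$ be as in Definition 3, with inputs $I$. Let $D$ be order-independent, composable with both, and mention none of their endogenous atoms outside $O$. Let $O'$ consist of $O$ and the endogenous atoms of $D$. Then
$$\delta_{O'}(C\cup D,\ C'\cup D)\le c_I\,\delta_O(C,C'),$$
where $c_I$ is the number of chains of subsets of $I$.

The proof is in Appendix A.1.

## 4 CP-logic is incomplete

The argument of the introduction rules out positive theories. A theory with negation might try to wait until it knows which requests will be made. But a context can make the other requests depend on the first answer, and then waiting is impossible.

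Consider six positive theories. For each pair $\{i,j\}$, the theory $D_{ij}$ consists of the facts $Req(i)$ and $Req(j)$. For each $i$, the theory $D_i$ consists of the fact $Req(i)$ and the two clauses
$$Req(j)\leftarrow Ans(i,0)\lor Ans(i,1)\qquad(j\ne i).$$

**Theorem 2 (incompleteness).** Let $C$ be a CP-theory with the inputs of $\mathbf T$, in which the answer atoms are endogenous. It may use negation and auxiliary atoms. Suppose $C\cup D$ is valid for each of these six theories $D$. Then, for one of them, the distributions of the answer atoms under $C\cup D$ and under $\mathbf T\cup D$ are at total variation distance at least $1/6$.

The proof is in Appendix A.2.

## 5 Completing CP-logic

### 5.1 The completeness theorem

**Definition 4 ($\mathbf T$-theory).** A *$\mathbf T$-theory* is a union of composable theories, each of which is positive or a renamed copy of $\mathbf T$.

This is a syntactic condition, and by Theorem 1 it guarantees order-independence. Our main theorem is the approximate converse.

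**Theorem 3 (completeness).** Let $C$ be order-independent, with endogenous atoms $O$, and let $\varepsilon>0$. There is a $\mathbf T$-theory $C'$, with the same inputs and with auxiliary atoms, such that $\delta_O(C,C')\le\varepsilon$.

Moreover, $C'$ can be chosen so that the following holds for every order-independent $D$ that is composable with $C$ and avoids the auxiliary atoms. For every set of inputs, the final distributions of $C\cup D$ and $C'\cup D$ on the atoms of $C\cup D$ are within $\varepsilon$ in total variation.

The proof passes through an intermediate class of theories.

### 5.2 Boxes

**Definition 5 (box).** The *box* of a consistent family $\nu$ has inputs $Req(e)$ and endogenous atoms $Ans(e,b)$. Its laws are of two kinds.

- Let $X\cup\{e\}$ be a face with $e\notin X$, and let $\nu_X(a)>0$. One law has the body "$Req(e)$ holds and the true answer atoms are exactly those of $a$". It causes $Ans(e,b)$ with probability $\nu_{X\cup\{e\}}(a,b)/\nu_X(a)$.
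- For each set of requests that is not a face, definite clauses make every answer atom true once those requests hold.

If the requests form a face $X$, the conditional probabilities multiply to $\nu_X$ in any order. Otherwise all answer atoms become true, and we say that the box *overflows*. So boxes are order-independent.

**Example 2 (allocation).** Take $p+1$ clients and $p$ servers. The faces are the sets of at most $p$ clients, and $\nu_X$ is uniform on the injections from $X$ to the servers. Each arriving client then gets a random *free* server. Vennekens et al. list events with such a changing range of outcomes among the things CP-logic cannot directly express. For $p=2$ this box behaves as $\mathbf T$.

### 5.3 The two steps

A box either remembers every answer or forgets them all. A general order-independent theory can forget partly and repeatedly. The first step removes this difference.

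**Proposition 1.** For every order-independent $C$ with endogenous atoms $O$, there is a union $C'$ of composable positive theories and boxes with $\delta_O(C,C')=0$.

**Proposition 2.** For every box $B$ with answer atoms $O$, and every $\varepsilon>0$, there is a $\mathbf T$-theory $B'$ with $\delta_O(B,B')\le\varepsilon$.

The second step rests on reading $\mathbf T$ as a one-time pad. Let $\alpha_i$ be the answer to request $i$. A party that makes request $t\in\{0,1\}$ computes the *ciphertext* $c=\alpha_t\oplus t$. A party that makes request 2 computes the *key* $k=1\oplus\alpha_2$. Then:

- **(P1)** If request 2 is not made, all parties obtain the same ciphertext, even if they use different values of $t$.
- **(P2)** If the requests made are $t$ and 2, then $c=k\oplus t$.

The ciphertext thus carries the message $t$ when the key is read, but stays well defined for contradictory messages when it is not. We use this to hide the overflow of one box from its users, and so to add faces one at a time.

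The propositions are proved in Appendices A.3 and A.4, and Theorem 3 in Appendix A.5.

## 6 Discussion

### 6.1 The error cannot be removed

**Theorem 4.** Let $\mathcal L$ be a finite set of order-independent theories with rational probabilities. There is an order-independent theory that is not at distance 0 from any union of composable positive theories and copies of members of $\mathcal L$. This holds even if the positive theories use arbitrary real probabilities.

The proof is in Appendix A.5.

### 6.2 Scope

Theorem 3 concerns expressive power. Both of its steps are recursions that enlarge the sets of answers enormously, and we claim no efficiency.

Definition 2 asks that the distribution of *all* atoms be independent of the order, as in the original uniqueness theorem. We do not treat theories whose visible behaviour is order-independent while some hidden atom, or some unrecorded firing, remembers the order. Nor does Theorem 3 cover valid theories that obtain a unique distribution only because temporal precedence excludes some orders.

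## 7 Related work

### 7.1 Causal logic programs

Vennekens et al. (2009) prove uniqueness for positive theories and recover it under negation by restricting the order of events. Rückschloß and Weitkämper (2026) give a causal reading to programs that may have no execution model, setting temporal succession aside. We keep the probability trees, allow every order, and ask which processes are insensitive to it. To our knowledge, no completeness theorem for this property was known.

### 7.2 Asynchronous computation

The link between order-independence and monotonicity is familiar from declarative networking (Ameloot, Neven and Van den Bussche 2013). Theorem 1(a) is a distributional version of the local-to-global principle for abelian networks (Bond and Levine 2016), and its proof follows Newman (1942).

The closest analogue of Theorem 3 is due to Holroyd, Levine and Winkler (2019), who build all finite deterministic abelian processors from a few types of gate. Our inputs are Boolean, which makes the deterministic case trivial. The difficulty here is that events commute only in distribution. That distributional monotonicity need not come from a random monotone function was studied by Fill and Machida (2001).

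### 7.3 Contextuality and nonlocality

The correlations of $\mathbf T$ are those of Specker's (1960) parable of three boxes. Consistent families go back to Vorob'ev (1962) and are the empirical models of Abramsky and Brandenburger (2011). The last step in the proof of Theorem 2 is the usual joint-distribution argument (Fine 1982). The use of primes in Theorem 4 comes from Dupuis et al. (2007).

The closest predecessor of Proposition 2 is the theorem of Forster and Wolf (2011) that Popescu–Rohrlich boxes approximate all *two-party* non-signalling correlations. Our tables extend the permutation form of two-party correlations used by Jones and Masanes (2005).

For many parties, local wirings of resources shared by boundedly many parties are not universal (Barrett and Pironio 2005; Coiteux-Roy, Wolfe and Renou 2021). Proposition 2 covers any number of parties and any collection of faces. There is no conflict, because our composition is more liberal: several parties may issue the same request, and a copy of $\mathbf T$ may overflow where this does no harm.

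## 8 Conclusions and future work

Drawing all outcomes in advance is one reason why the order of causal events can be irrelevant, and the triangle is another. For finite recording theories, every other instance can be assembled from these two, up to an arbitrarily small error. Three questions remain: how large the simulating theory must be, whether every box with strictly positive probabilities can be simulated exactly, and whether a similar theorem holds when hidden atoms may remember the order.

## Appendix A Proofs of the theorems

### A.1 Composition

In a recording theory, a law that has fired has a false body. The possible continuations of an execution therefore depend only on the current set of true atoms. Every firing adds an atom, so executions terminate.

**Lemma 1.** Let $C$ be order-independent. Let $s$ be a state reachable by firing laws and adding inputs, and let $X$ contain the inputs in $s$. All continuations from $s$ that add the remaining atoms of $X$ at arbitrary moments give the same final distribution.

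*Proof.* The state $s$ occurs with positive probability in some weak execution model of $C\cup X$. Attaching two different continuations at that node gives two weak execution models. Their final distributions agree, so those of the continuations agree. ∎

Let $\mu_X$ be the final distribution of $C\cup X$ and $\Sigma_X$ its support. For $X\subseteq W$, Lemma 1 defines a Markov kernel $K_{XW}$ from $\Sigma_X$ to $\Sigma_W$. For $X\subseteq V\subseteq W$ it gives
$$K_{XX}=\mathrm{id},\qquad \mu_XK_{XW}=\mu_W,\qquad K_{XV}K_{VW}=K_{XW}.\tag{1}$$
Also, $K_{XW}(s,s')>0$ implies $s\subseteq s'$. The states in Definition 3 form the Markov chain with these kernels.

*Proof of Theorem 1(a).* We allow more executions than required. Give each component a private copy of its inputs. A *move* of a component either fires one of its laws, or delivers to it an input that is externally supplied or already true in the component that owns it. Weak execution models of the union arise by delivering every atom at once to all components.

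We show that all executions from a reachable configuration give the same final distribution, by downward induction on its total number of true atoms. Take two executions. By the induction hypothesis, we may change each of them freely after its first move.

If the first moves belong to different components, each remains available, with the same probabilities, after the other. Let each execution perform the other's move next. They then reach the same distribution over configurations.

If the first moves belong to the same component, let both executions continue with that component alone, until it has received all currently available inputs and stopped. By Lemma 1 they again reach the same distribution.

In both cases the induction hypothesis finishes the proof. ∎

From now on we may evaluate a union in any convenient order, and delay deliveries.

*Proof of Theorem 1(b).* Fix a chain of external inputs. At each stage, let $C$ and $D$ take turns running to the end, and deliver atoms only between turns. Use a rule for scheduling $D$ that depends only on the external inputs and what $D$ has seen. Then $C$ is run on a chain $X_1\subset\dots\subset X_k$, chosen adaptively, and shows sets $Y_1,\dots,Y_k\subseteq O$.

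A *transcript* lists the $X_j$, the $Y_j$ and the moves of $D$. Its probability is a product of two factors. One is the probability that $C$ shows $(Y_j)$ on the fixed chain $(X_j)$. The other is the product of the probabilities of the moves of $D$, and is the same for $C'$.

For fixed $(X_j)$ and $(Y_j)$, the second factors sum to at most 1. Indeed, they are probabilities of disjoint events when $C$ is replaced by a script that shows $(Y_j)$. Summing over $(Y_j)$, and then over chains, bounds the distance between the transcript distributions by $c_I\delta_O(C,C')$. The observations on $O'$ are functions of the transcript. ∎

### A.2 CP-logic is incomplete

*Proof of Theorem 2.* Suppose all six distances are at most $\varepsilon$. Fix an execution model of each $C\cup D_i$. A selection $\sigma$ for $C$ determines a branch in each of them. Let $y_i(\sigma)$ be the first $b$ for which $Ans(i,b)$ becomes true on the branch for $D_i$, if there is one. In $\mathbf T\cup D_i$, request $i$ is always answered. So $y_i$ is defined with probability at least $1-\varepsilon$.

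Fix $\sigma$ with $y_i$ defined, and let $M$ be the well-founded model of $C^\sigma\cup D_{ij}$. It is two-valued by (F2). We claim that $Ans(i,y_i)\in M$.

Consider the nodes $s$ of the branch at which $i$ has no answer yet. The other two requests are not true at $s$, and all three requests are true at the end of the branch. By (F3), no request is false in $\nu_s$. We prove $\nu_s\le_p M$ by induction along these nodes.

First, every atom true at $s$ lies in $M$. It is either $Req(i)$, or the selected effect of a law of $C$ whose body was true in an earlier potential, and hence in $M$.

Second, suppose some atom of $M$ is false in $\nu_s$. Take a well-founded induction with limit $M$ (Vennekens et al. 2009, Section 2.2). Consider its first step that makes such an atom $p$ true, and let $\kappa$ be the interpretation just before it. The atom $p$ is not a request. So it is the selected effect of a law $r$ of $C$ whose body is true in $\kappa$.

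No atom is true in $\kappa$ and false in $\nu_s$, by the choice of the step. No atom is false in $\kappa$ and true in $\nu_s$, since the atoms true at $s$ lie in $M$. Thus $\kappa$ and $\nu_s$ have a common refinement, and the body of $r$ is not false in $\nu_s$. If $r$ fired before $s$, then $p$ is true at $s$. Otherwise $p$ is not false in $\nu_s$, by (F3). Both cases contradict the choice of $p$.

This completes the induction. The law that first causes $Ans(i,y_i)$ therefore has a true body in $M$, which proves the claim.

By (F2), for each pair $\{i,j\}$, with probability at least $1-\varepsilon$ the model $M$ gives $i$ and $j$ exactly one answer each, and these are opposite. So with probability at least $1-6\varepsilon$, the bits $y_0,y_1,y_2$ are defined and pairwise different. This is impossible, so $\varepsilon\ge1/6$. ∎

### A.3 From theories to boxes

We prove Proposition 1. Let $C$ have inputs $I$, and let $\Sigma_X$, $\mu_X$ and $K_{XW}$ be as in (1). We will build a network of boxes from whose state the state of $C$ can be read by a function drawn in advance.

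**The network.** By recursion on $W\subseteq I$, we define a theory $N_W$ with inputs $W$, made of boxes and definite clauses. The theory $N_\emptyset$ is empty. For $W\neq\emptyset$, let $N_W^-$ be the union of the $N_V$ with $V\subsetneq W$, with all atoms of $W$ as inputs. Common parts are shared, not copied. We obtain $N_W$ by adding one box to $N_W^-$, together with clauses that issue its requests.

A *ticket* of $N_W$ or $N_W^-$ is a final state that has positive probability for some set of inputs. That set is its *level*. Tickets include their inputs and are ordered by inclusion. If $x$ is a ticket of level $X$ of one of these theories, and that theory contains $N_V$, then the restriction $x|_V$ to the atoms of $N_V$ is a ticket of $N_V$ of level $X\cap V$. This holds because $N_V$ can be run first.

The requests of the new box are the tickets $r$ of $N_W^-$ of level $\subsetneq W$. Request $r$ is issued by a clause whose body is the conjunction of the atoms in $r$. When $N_W^-$ ends in state $r$, the set of requests made is therefore
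$$F_r=\{r'\text{ a request}: r'\subseteq r\}.$$
The faces are the subsets of the sets $F_r$.

Let $\Pi_W$ be the polytope of consistent families on these faces in which the answers to $r$ range over $\Sigma_{\mathrm{level}(r)}$. Each of its finitely many vertices is rational and so has a table family. The new box is the box of the independent product of these table families. An answer is thus a list of columns, one for each vertex.

**The labelling.** For a random $S\in\Sigma_V$, write $K_{VW}S$ for a draw from $K_{VW}(S,\cdot)$ made with fresh randomness.

**Lemma 2.** For each $W\subseteq I$ there are a random state $S^W\sim\mu_W$ and a random function $\lambda^W$ on the tickets of $N_W$, with $\lambda^W(x)\in\Sigma_{\mathrm{level}(x)}$, that satisfy the following. The function $\lambda^W$ equals $S^W$ on tickets of level $W$. For every ticket $y$, of level $V$ say,
$$\big(S^W,\ (\lambda^W(x))_{x\subseteq y}\big)\ \overset{d}{=}\ \big(K_{VW}S^V,\ (\lambda^V(x|_V))_{x\subseteq y}\big).\tag{2}$$

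*Proof.* For $V=W$, equation (2) is trivial. For $W=\emptyset$, label the only ticket with $S^\emptyset\sim\mu_\emptyset$.

Now let $W\ne\emptyset$. For a request $r$ of level $V$, let $\Theta_r$ be the distribution of
$$\big(K_{VW}S^V,\ (\lambda^V(r'|_V))_{r'\in F_r}\big).$$
We show that these distributions agree where they overlap. Let $\tilde r$ be a request of level $\tilde V$, and put $U=V\cap\tilde V$. Then $y=\tilde r|_V$ is a ticket of $N_V$ of level $U$, and $r'|_V\subseteq y$ for all $r'\in F_r\cap F_{\tilde r}$.

Apply (2) for $N_V$ to $y$, and use $K_{UV}K_{VW}=K_{UW}$. This shows that the marginal of $\Theta_r$ on the first coordinate and $F_r\cap F_{\tilde r}$ is the distribution of
$$\big(K_{UW}S^U,\ (\lambda^U(r'|_U))_{r'\in F_r\cap F_{\tilde r}}\big).$$
This expression is symmetric in $r$ and $\tilde r$, as required.

The first coordinate of each $\Theta_r$ has distribution $\mu_W$. Conditioning on its value $s$ therefore gives a consistent family $\theta^s\in\Pi_W$. Write $\theta^s$ as a convex combination of vertices.

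Draw $S^W\sim\mu_W$. Then draw a vertex $v$ with its weight in $\theta^{S^W}$, and a uniformly random row number $\rho$ for the tables of $v$. On tickets of level $W$, put $\lambda^W=S^W$. Any other ticket $x$ restricts to a ticket $r(x)$ of $N_W^-$, and contains exactly one answer to the request $r(x)$. Let $\lambda^W(x)$ be entry $\rho$ of the column for $v$ in that answer.

Let $y$ have level $V\subsetneq W$. For each vertex, the answers in $y$ form a table for $F_{r(y)}$. If $x\subseteq y$, then $r(x)\in F_{r(y)}$, and $x$ and $y$ give the same answer to $r(x)$. So the labels of the tickets $x\subseteq y$ are the entries, in columns $r(x)$, of a random row of the table for $v$. Together with $S^W$, this row has distribution $\Theta_{r(y)}$. Since $r(x)|_V=x|_V$, this is (2). ∎

**The simulation.** For any tickets $x_1\subseteq\dots\subseteq x_k$ of $N_W$, the labels $\lambda^W(x_j)$ are distributed as the Markov chain (1) at their levels. This follows by induction on $W$. It is clear if all levels equal $W$. Otherwise apply (2) to the last ticket whose level $V$ is not $W$, and use the induction hypothesis for $N_V$. In particular, $x\subseteq y$ implies $\lambda^W(x)\subseteq\lambda^W(y)$ with probability 1.

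Add to $N_I$ one unconditional law that chooses an atom $Sel(\lambda)$, with $\lambda$ distributed as $\lambda^I$. For each possible $\lambda$, each ticket $x$ and each $a\in\lambda(x)\cap O$, add the clause
$$a\leftarrow Sel(\lambda)\land\textstyle\bigwedge x .$$
If $N_I$ ends in $y$, the true atoms of $O$ are $\bigcup_{x\subseteq y}\lambda(x)\cap O=\lambda(y)\cap O$. Along a chain of inputs, $N_I$ passes through a chain of tickets that is independent of $\lambda$. The observations on $O$ therefore have exactly the same distribution as for $C$. ∎

### A.4 From boxes to the triangle

We first need a way to repair a family that is almost consistent. The formula is a version of the decomposition of Hoeffding (1948). The bound does not depend on the number of answers.

**Lemma 3.** Let $P$ be a consistent family on $\Delta\subseteq2^E$. Let $Q_X$, for $X\in\Delta$, be distributions such that, pointwise,
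$$\big|\,Q_X|_T-Q_T\,\big|\le\beta P_T\qquad\text{for all }T\subseteq X\in\Delta .$$
Then some consistent family is within total variation distance $\gamma=4^{|E|}\beta$ of $Q_X$ on every face $X$.

*Proof.* For $Y\subseteq T\subseteq X$ and a signed measure $m$ on assignments to $T$, let
$$\Lambda^Y_Xm=m|_Y\otimes\bigotimes_{e\in X\setminus Y}P_{\{e\}}.$$
Define
$$\tilde Q_X=\sum_{Y\subseteq T\subseteq X}(-1)^{|T\setminus Y|}\Lambda_X^YQ_T,\qquad H_X=2^{-|X|}\sum_{Y\subseteq X}\Lambda_X^YP_Y .$$
The family $H$ is consistent. When a request $e$ is summed out of $\tilde Q_X$, the terms with $e\in T$ cancel in pairs. So $\tilde Q$ is a consistent signed family of total mass 1.

Replacing each $Q_T$ by $Q_X|_T$ turns the first sum into $Q_X$. Hence, pointwise,
$$|\tilde Q_X-Q_X|\le\beta\sum_{Y\subseteq X}2^{|X\setminus Y|}\Lambda_X^YP_Y\le\gamma H_X .$$
The consistent family $(\tilde Q+\gamma H)/(1+\gamma)$ is therefore pointwise at least $Q/(1+\gamma)$, which proves the lemma. ∎

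*Proof of Proposition 2.* It suffices to approximate the final distribution on each face. Indeed, definite clauses can make all answer atoms true on non-faces. Along a chain of faces, if at each stage exactly the requests made have one answer each, the earlier answers are restrictions of the last ones. An error $\varepsilon'$ on each face thus gives distance at most $(|E|+2)\varepsilon'$.

We use induction on the number of faces. The case $\Delta=\{\emptyset\}$ is trivial. Otherwise, choose a maximal face $W$ and put $\Delta_0=\Delta\setminus\{W\}$. Call the requests in $W$ *insiders*, and the other requests that lie in some face *outsiders*. Rational families are dense, so we may assume that $\nu$ has a common denominator $d\ge2$. Fix a table $A\in\Omega_W$. We write $M_J$ for the columns $J$ of a table $M$.

We will construct a network from positive laws, copies of $\mathbf T$, and a single box on $\Delta_0$. The induction hypothesis and Theorem 1(b) then remove that box.

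**Step 1: a shuffle.** A *lazy swap* exchanges two specified rows with a specified probability, using an independent bit. Any set of positions $p_1,\dots,p_k$ can be shuffled exactly uniformly by lazy swaps (see Angel and Holroyd 2018). For $j=1,\dots,k-1$, swap $p_j$ with $p_k$ with probability $1/(j+1)$. This puts a uniformly random row at $p_k$. Then shuffle the other positions recursively.

For $J\subseteq W$, a *$J$-round* has two halves. The first shuffles all $d$ positions. The second shuffles, separately, each class of positions at which $A_J$ has equal rows. The round is *lucky* if the columns $J$ of the current table equal $A_J$ after the first half. Given the past, this has probability at least $1/d!$.

A *phase* consists of $q$ $J$-rounds for each $J\subseteq W$. It is *perfect* if it contains a lucky $J$-round for every $J$. Starting from $A$, perform $m$ phases, and let $\chi$ be the fraction that are perfect. Then
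$$\mathbb E[1-\chi]\le\eta:=2^{|W|}(1-1/d!)^q .$$

The whole shuffle is a fixed list of transpositions $\tau_1,\dots,\tau_L$ with independent bits $t_1,\dots,t_L$. It produces tables $M^0=A$ and $M^l=\tau_l^{t_l}M^{l-1}$. Write $B=M^L$. The *view* of $J$ is $V_J=(M^0_J,\dots,M^L_J)$. The view of a single insider $i$ determines $t_l$ whenever $\tau_l$ changes the column $M_i^{l-1}$.

Let $f:\Omega_W\to[0,d!]$, and let $\bar f(b)$ be the average of $f$ over the tables whose columns $J$ equal $b$. We claim that, for every possible view,
$$\Big|\,\mathbb E\big[\chi\cdot(f(B)-\bar f(B_J))\ \big|\ V_J\big]\Big|\le d!/m .\tag{3}$$

The view $V_J$ determines which $J$-rounds are lucky. If none is, then $\chi=0$. Otherwise take the last lucky $J$-round, and condition further on all bits outside its second half. The bits in that half only exchange rows that agree on $J$. They do not affect $V_J$, and so they keep their original distribution. They apply a uniform element of the stabilizer of $A_J$. Hence $B$ is uniform among the tables with the given $B_J$, and $f(B)-\bar f(B_J)$ has conditional mean zero.

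These bits do not affect earlier phases. Later phases contain no lucky $J$-round, so they are imperfect in any case. Thus $\chi$ varies by at most $1/m$, and (3) follows.

**Step 2: a box on the smaller collection.** In this box, an insider's answer is its view, and an outsider's answer is a column.

For $X\in\Delta_0$, put $J=X\cap W$ and $U=X\setminus W$. Define $Q_X$ as follows. Run the shuffle and give the insiders their views. With probability $\chi$, draw the columns $U$ from $u_X$ conditioned on $B_J$. Otherwise draw them independently from $u_U$.

Let $P_X$ be the product of the distribution of $V_J$ and $u_U$. This is a consistent family. Put
$$f_X(b,o)=\frac{u_X(b,o)}{u_J(b)\,u_U(o)}\in[0,d!].$$
The density of $Q_X$ with respect to $P_X$, at views $v$ and columns $o$, is
$$\mathbb E\big[1-\chi+\chi f_X(B_J,o)\ \big|\ V_J=v\big].$$

Let $T\subseteq X$, with $J'=T\cap W$ and $U'=T\setminus W$. The density of $Q_X|_T$ with respect to $P_T$ is
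$$\mathbb E\big[1-\chi+\chi f_{J\cup U'}(B_J,o')\ \big|\ V_{J'}=v'\big].$$
Since the table family is consistent, the average of $f_{J\cup U'}(B_J,o')$ over the tables $B\in\Omega_W$ with given $B_{J'}$ is $f_T(B_{J'},o')$. So (3), applied to $J'$, gives
$$\big|\,Q_X|_T-Q_T\,\big|\le(d!/m)\,P_T .$$

Lemma 3 yields a consistent family on $\Delta_0$ within $\gamma=4^{|E|}d!/m$ of $Q$. Let $B^+$ be its box. Call its answers on $X$ *good* if the insiders' views come from one common run of the shuffle, and their last columns form a table in $\Omega_X$ together with the outsiders' columns. On every $X\in\Delta_0$, the answers are good with probability at least $1-\eta-\gamma$.

**Step 3: the network.** For each $l\le L$ and $n\le q'$, take a copy of $\mathbf T$, called pad $(l,n)$, and a uniformly random transposition $\sigma_{l,n}$ of the rows. Also take a uniformly random row number $\rho$. These choices are independent and are made by unconditional positive laws.

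Each request that is made is passed to $B^+$. It then runs one of the following procedures, which visit the pads in lexicographic order.

*An insider $i$* receives a view and sets $Y_i=A_i$. At pad $(l,n)$, with $\sigma=\sigma_{l,n}$, it does nothing if $\sigma Y_i=Y_i$. Otherwise it makes request $t_l$ if $\tau_l$ changes the column $M_i^{l-1}$ of its view, and request 0 if not. It obtains a ciphertext $c$ and replaces $Y_i$ by $\sigma^cY_i$. At the end it answers with entry $\rho$ of $Y_i$.

*An outsider $j$* receives a column $B_j$ and sets $g$ to the identity permutation. At pad $(l,n)$, with $\sigma=\sigma_{l,n}$, there are two cases.

- If step $l$ is not yet marked as done and $\sigma=g\tau_lg^{-1}$, it makes request 2 and obtains a key $k$. It replaces $g$ by $\sigma^kg$ and marks step $l$ as done. We say that the pad is *opened*.
- Otherwise it makes request 0, obtains a ciphertext $c$, and replaces $g$ by $\sigma^cg$.

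At the end it answers with entry $\rho$ of $gB_j$. All outsiders make the same requests to the pads and compute the same $g$.

Each procedure is a finite decision tree, and so can be written with definite clauses. Give each node an atom. The root is caused by the request. Each child is caused by its parent together with the answer or random choice on the edge to it. A node causes the request or answer attached to it. If a box gives several answers, the procedure follows all of them.

By Theorem 1 we may evaluate $B^+$ first, then the pads in order, drawing each $\sigma_{l,n}$ when its pad is reached and $\rho$ last.

**Step 4: faces without outsiders.** Let $X\subseteq W$. This includes $X=W$, where $B^+$ overflows and each insider follows every possible view.

Request 2 is never made. By (P1), each pad that is used has a single ciphertext $c$. Put $c=0$ for unused pads. Whatever view it follows, each insider replaces $Y_i$ by $\sigma^cY_i$, since doing nothing has the same effect when $\sigma Y_i=Y_i$.

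So every insider ends with the single column $hA_i$, for one common permutation $h$. These columns form a table in $\Omega_X$, and $\rho$ is independent of it. The answers have exactly the distribution $\nu_X$.

**Step 5: faces with outsiders.** Now $X\in\Delta_0$. Suppose the answers of $B^+$ are good. We show that, as long as no step has been left undone, all insiders satisfy
$$Y_i=gM_i^{l-1}\ \text{ before step $l$ is done},\qquad Y_i=gM_i^{l}\ \text{ after it is done}.\tag{4}$$
This holds at the start. At an unopened pad, (P1) shows that everyone applies the same $\sigma^c$, so (4) is preserved.

At an opened pad, $\sigma=g\tau_lg^{-1}$. By (4), $\sigma$ changes $Y_i$ exactly when $\tau_l$ changes $M_i^{l-1}$. The insiders that use the pad therefore all make the same request $t_l$. By (P2), they obtain $c=k\oplus t_l$, and their new column is
$$\sigma^k\sigma^{t_l}gM_i^{l-1}=\sigma^kg\,\tau_l^{t_l}M_i^{l-1}=(\sigma^kg)M_i^l .$$
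For the other insiders, $M_i^l=M_i^{l-1}$ and $\sigma^kY_i=Y_i$. So (4) is preserved again.

Each $\sigma_{l,n}$ is independent of the current $g$. The probability that some step is left undone is therefore at most
$$\zeta=L\Big(1-1\big/\tbinom d2\Big)^{q'}.$$
If every step is done, each request $e\in X$ ends with the single column $gB_e$. These columns form a table in $\Omega_X$, whose random row has distribution $\nu_X$.

The error on every face is thus at most $\eta+\gamma+\zeta$. Choose $q$ to make $\eta$ small, then $m$ to make $\gamma$ small, and then $q'$ to make $\zeta$ small. Finally, replace $B^+$ by a sufficiently close $\mathbf T$-theory, using the induction hypothesis and Theorem 1(b). ∎

### A.5 Completeness and inexactness

*Proof of Theorem 3.* Proposition 1 gives an exact simulation of $C$ with finitely many boxes. Replace them one at a time by $\mathbf T$-theories with fresh auxiliary atoms, using Proposition 2. By Theorem 1(b) and the triangle inequality, we can achieve $\delta_O(C,C')\le\varepsilon/c_I$. Since $c_I$ depends only on the inputs of $C$, one more application of Theorem 1(b) gives the claim for all contexts $D$ at once. ∎

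*Proof of Theorem 4.* Let $n$ be a common denominator of the probabilities in $\mathcal L$, and let $p$ be a prime that does not divide $n$. Suppose some union simulates the box of Example 2 exactly.

Draw the outcomes of its positive laws in advance. This expresses its behaviour as a finite mixture of the behaviours of unions in which all positive laws are definite clauses. Each of these is order-independent by Theorem 1, and all its final probabilities lie in $\mathbb Z[1/n]$.

Take one with positive weight. On every face, it must give each requesting client exactly one server, and different clients different servers. Let $\pi_i$ be the probability that it gives server 1 to client $i$. This does not depend on the face, because $i$ may be served before the other requests arrive.

For every set $X$ of $p$ clients, $\sum_{i\in X}\pi_i=1$. As there are $p+1$ clients, every $\pi_i$ equals $1/p$. This is not in $\mathbb Z[1/n]$, a contradiction. ∎
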